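\documentclass{article}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qmax}{\overline{Q}}
\newcommand{\Qmin}{\underline{Q}}
\newcommand{\Fb}{\overline{F}}

\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Mean Age of Information in the FCFS GI/GI/1 Queue
with Two Given Moments, to Within Half a Mean Service Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large and how small the mean age of information
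(AoI) can be in the stationary first-come first-served (FCFS) GI/GI/1
queue, given the means and the finite variances of interarrival and
service times. We first derive a formula for the part of the mean AoI
that is caused by queueing, and an inequality for the waiting time
distribution. With these, we determine the supremum of the mean AoI to
within half a mean service time, for every traffic intensity $\rho<1$
and every pair of variances. This identifies the smallest coefficient
$K(\rho)$ of the interarrival variance in any affine upper bound on the
queueing part. With the mean interarrival time as the unit,
$K(\rho)\sim\rho^2/4$ as $\rho\to0$, whereas the coefficient in the
bound of Inoue, Masuyama, Takine, and Tanaka is asymptotic to $\rho$.
Moreover, $K(\rho)$ equals the mean waiting time of the D/M/1 queue if
and only if $\rho\geq\rho^*\approx0.60$. We also find the infimum of the
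mean AoI exactly for $\rho\geq1/2$, and in two regions of the variances
for $\rho<1/2$. Finally, we give the best lower bound on the mean AoI
minus the mean system delay for a given traffic intensity and
interarrival time distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an information update system, a sensor sends time-stamped packets
through a server to a monitor. The age of information (AoI) is the
current time minus the newest time-stamp that the monitor has received.
The basic model of such a system is the FCFS GI/GI/1 queue
\cite{Kaul12,Inoue19}, which we study under the following assumption.

\begin{assumption}\label{assumption:main}
Interarrival times and service times form two independent i.i.d.\
sequences of non-negative random variables, with generic elements $G$
and $H$. The unit of time is chosen so that $\E[G]=1$, and
\[
\rho:=\E[H]\in(0,1),\qquad
v:=\Var[G]<\infty,\qquad
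\sigma^2:=\Var[H]<\infty .
\]
\end{assumption}

We write $\delta=1-\rho$ and $x^+=\max(x,0)$. Let $W_n$ and $D_n$ denote
the waiting time and the system delay of the $n$th packet in steady
state, and let $G_n$ denote the interarrival time that ends with its
arrival. The mean (time-average) AoI is
$\E[A]=\E[G^2]/2+\E[G_nD_n]$ \cite{Kaul12,Inoue19}. This formula adds up
areas of trapezoids, and it is unaffected by simultaneous arrivals or
departures. Since a packet's own service time is independent of $G_n$,
\begin{equation}
\E[A]=\rho+\frac{1+v}{2}+Q,\qquad Q:=\E[G_nW_n].
\label{eq:mean-AoI}
\end{equation}
We call $Q$ the \emph{queueing part} of the mean AoI. It is the only
term that is not determined by $(\rho,v,\sigma^2)$, and it is hard to
evaluate because $G_n$ and $W_n$ are dependent.

Inoue, Masuyama, Takine, and Tanaka \cite[Lemma 18 and Theorem
19]{Inoue19} bounded the covariance of $G_n$ and $D_n$ and obtained
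\begin{equation}
\E[D]\Pr(G\geq1)+\frac{1+v}{2}\leq\E[A]\leq\E[D]+\frac{1+v}{2},
\label{eq:known-delay}
\end{equation}
where $D$ denotes the stationary system delay. Combined with Daley's
inequality \cite{Daley77}, this gives the two-moment bound
\cite[Remark 21]{Inoue19}
\begin{equation}
Q\leq\frac{\rho(2-\rho)}{2\delta}\,v+\frac{\sigma^2}{2\delta}.
\label{eq:known-moment}
\end{equation}
Inoue and Mandjes \cite[Theorem 8]{Inoue24} later strengthened the upper
bound in (\ref{eq:known-delay}) to a stochastic inequality, in a model
with background traffic. At the level of means, that inequality also
discards the covariance. The lower bound $Q\geq0$ is used in
\cite{Talak18}, and bounds for queues with at most one waiting place are
given in \cite{Soysal19,Champati19}. We know of no improvement of
(\ref{eq:known-moment}) for general $G$ and $H$.

Our aim is to find how far (\ref{eq:known-delay}) and
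(\ref{eq:known-moment}) can be improved. Let $\Qmax$ and $\Qmin$ denote
the supremum and the infimum of $Q$ over all queues that satisfy
Assumption \ref{assumption:main} with given $(\rho,v,\sigma^2)$. For
$0<r<1$, let $\gamma(r)$ denote the root in $(0,1)$ of
$\gamma=e^{-(1-\gamma)/r}$, which is the probability of waiting in the
D/M/1 queue with traffic intensity $r$. We define
\begin{equation}
K(\rho)=\max_{0<r\leq\rho}
\left[\frac{r(1-r)}{(1-\rho)(1-\gamma(r))}-r\right].
\label{eq:K-def}
\end{equation}
Our results are as follows.
\begin{itemize}
\item[(A)] \emph{The worst case} (Theorem \ref{theorem:worst}). For all
$(\rho,v,\sigma^2)$,
\[
\left|\,\Qmax-K(\rho)v-\frac{\sigma^2}{2\delta}\right|
\leq\frac{\E[H]}{2}.
\]
In addition, $Q\leq(\rho^2v+\sigma^2)/(2\delta)$ holds with no additive
term, which lowers (\ref{eq:known-moment}) by $\rho v$.

\item[(B)] \emph{The best case} (Theorem \ref{theorem:best}). We have
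\[
\Qmin\geq
\frac{\bigl(\sigma^2-\rho\delta-\rho(1-2\rho)^+v\bigr)^+}{2\delta},
\]
with equality if $\rho\geq1/2$, or $\sigma^2\leq\rho\delta$, or
$\sigma^2\geq\rho\delta+\rho v$.

\item[(C)] \emph{Bounds in terms of the mean delay} (Theorem
\ref{theorem:delay}). The upper bound in (\ref{eq:known-delay}) exceeds
$\E[A]$ by at most $\rho v$, and this is best possible for every $\rho$
and every distribution of $G$. Also, $Q\geq\gamma(\rho)\E[W_n]-\rho^2$,
and the coefficient $\gamma(\rho)$ is best possible.
\end{itemize}
Table \ref{table:coefficients} compares the coefficients of $v$. The
ratio of the coefficient in (\ref{eq:known-moment}) to the optimal one
exceeds five at $\rho=1/2$, and it grows like $4/\rho$ as $\rho\to0$.

\begin{table}[t]
\centering
\caption{The coefficient of $v$ in upper bounds on $Q$ (rounded). The
bound in the last row has an additive term $\rho/2$.}
\label{table:coefficients}
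\begin{tabular}{llccccc}
\hline
Bound & Coefficient & $\rho=0.1$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\
\hline
\cite{Inoue19} & $\rho(2-\rho)/(2\delta)$
 & 0.1056 & 0.364 & 0.750 & 1.517 & 4.95\\
Theorem \ref{theorem:worst} (i) & $\rho^2/(2\delta)$
 & 0.0056 & 0.064 & 0.250 & 0.817 & 4.05\\
Theorem \ref{theorem:worst} (ii) & $K(\rho)$, optimal
 & 0.0028 & 0.032 & 0.139 & 0.613 & 3.76\\
\hline
\end{tabular}
\end{table}

The closest work outside the AoI literature concerns the same extremal
problem for the mean waiting time
\cite{Kingman62,Daley77,Ott87,Daley92,Chen20}. We borrow three devices
from it: the expression of the mean waiting time through idle periods,
lattice distributions as minimizers, and distributions whose variance is
carried by a rare, very large value. The worst case proposed there has
two-point interarrival times with one point at zero, and the root
$\gamma(\rho)$ appears in the analysis of that queue by Chen and Whitt
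\cite{Chen20}.

The AoI problem differs because $Q$ weights each waiting time by the
preceding interarrival time. A packet that arrives together with its
predecessor receives no weight, however long it waits. As a result, our
nearly worst queue keeps a positive gap between arrivals when
$\rho<\rho^*\approx0.60$, and for $\rho<1/2$ and large $\sigma^2$, batch
arrivals attain the \emph{best} case.

Section \ref{sec:general} collects the relations that hold in every
GI/GI/1 queue. Section \ref{sec:applications} applies them to prove
(A)--(C), and Section \ref{sec:conclusion} states what remains open.
Three proofs are placed in the appendices.

\section{Basic Relations in a General Setting}\label{sec:general}

Let $W$ denote the stationary waiting time. It is distributed as the
supremum of a random walk that starts at zero and has steps distributed
as $H-G$, and $\E[W]<\infty$ \cite[Chapter X]{Asmussen03}. We take $W$,
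$H$, and $G$ to be independent and define
\[
D=W+H,\qquad M=\min(G,D),\qquad I=(G-D)^+=G-M .
\]
The next packet waits $(D-G)^+=D-M$, which is distributed as $W$.
Therefore
\begin{equation}
\E[M]=\rho,\qquad \E[I]=\delta,\qquad Q=\E[W]-C,
\label{eq:basic}
\end{equation}
where $C:=\Cov[G,M]=-\Cov[G_n,D_n]$. We also use the classical identity
\cite{Kingman62}, \cite[Section X.2]{Asmussen03}
\begin{equation}
2\delta\,\E[W]=\sigma^2+v+\delta^2-\E[I^2],
\label{eq:idle}
\end{equation}
which is valid under Assumption \ref{assumption:main}.

\begin{lemma}\label{lemma:formula}
The queueing part of the mean AoI satisfies
\begin{align}
2\delta Q&=\sigma^2+2\rho C-\Var[M]
\label{eq:formula-1}\\
&=\sigma^2+\rho^2v-\Var[M-\rho G].
\label{eq:formula-2}
\end{align}
\end{lemma}

\begin{proof}
Since $I=G-M$, we have $\E[I^2]=\delta^2+v-2C+\Var[M]$. Hence
(\ref{eq:idle}) reads $2\delta\,\E[W]=\sigma^2+2C-\Var[M]$. Subtracting
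$2\delta C$ gives (\ref{eq:formula-1}), and completing the square gives
(\ref{eq:formula-2}).
\end{proof}

By \emph{Chebyshev's inequality} we mean that two non-decreasing
functions of one random variable have a non-negative covariance. We
often apply it conditionally on the other independent variables.

\begin{lemma}\label{lemma:cov}
For every $d\geq0$,
\begin{equation}
0\leq\Cov[G,\min(G,d)]\leq v\,\E[\min(G,d)].
\label{eq:cov-d}
\end{equation}
Consequently, $0\leq C\leq\rho v$.
\end{lemma}

\begin{proof}
The first inequality is Chebyshev's. Let $\hat G$ have the length-biased
distribution $x\Pr(G\in\dd x)$. Because $\min(1,d/x)$ is non-increasing
in $x>0$,
\begin{align*}
\E[G\min(G,d)]&=\E[\hat G\min(1,d/\hat G)]\\
&\leq\E[\hat G]\,\E[\min(1,d/\hat G)]=(1+v)\E[\min(G,d)].
\end{align*}
This is the second inequality. Integrating (\ref{eq:cov-d}) with respect
to the distribution of $D$ and using $\E[M]=\rho$ completes the proof.
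\end{proof}

Next we introduce the functions that describe an exponential waiting
time. For $0<r<1$, let $\theta(r)>0$ denote the unique solution of
$\int_0^1e^{-\theta t}\dd t=r$. Then $\gamma(r)=e^{-\theta(r)}$ and
$r\theta(r)=1-\gamma(r)$. We define
\begin{equation}
k(r)=\int_0^1(1-t)e^{-\theta(r)t}\dd t
=\frac{1-r}{\theta(r)}=\frac{r(1-r)}{1-\gamma(r)},
\label{eq:k-def}
\end{equation}
and extend by continuity: $\gamma(0)=k(0)=0$, $\gamma(1)=1$, and
$k(1)=1/2$.

\begin{lemma}\label{lemma:k}
On $[0,1]$, the function $\gamma$ is increasing and convex, the function
$k$ is strictly concave, and
\begin{equation}
r-r^2\leq k(r)\leq r-r^2/2 .
\label{eq:k-bounds}
\end{equation}
\end{lemma}

\begin{proof}
The inverse of $\gamma$ is $z\mapsto\int_0^1z^t\dd t$, which is
increasing and concave. Put $J_n(\theta)=\int_0^1t^ne^{-\theta t}\dd t$.
From $r=J_0$ and $k=J_0-J_1$ we obtain
\begin{equation}
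k'(r)=1-\frac{J_2(\theta(r))}{J_1(\theta(r))},\qquad 0<r<1 .
\label{eq:k-prime}
\end{equation}
The derivative of $J_2/J_1$ in $\theta$ is $(J_2^2-J_1J_3)/J_1^2$, which
is negative by the Cauchy--Schwarz inequality. As $\theta(r)$ is
strictly decreasing, so is $k'(r)$.

The lower bound in (\ref{eq:k-bounds}) is clear from (\ref{eq:k-def}).
The upper bound says that $J_1\geq r^2/2$. This holds because, among
functions $f:[0,1]\to[0,1]$ with integral $r$, the indicator of $[0,r]$
minimizes $\int_0^1tf(t)\dd t$.
\end{proof}

Let $\Fb(t)=\Pr(W>t)$. The strong Markov property, applied when the
random walk first exceeds $s$, shows that $W$ is \emph{new worse than
used} (NWU; see also \cite{Brown90}):
\begin{equation}
\Fb(s+t)\geq\Fb(s)\Fb(t),\qquad s,t\geq0 .
\label{eq:NWU}
\end{equation}
An NWU tail can cross an exponential tail many times. The next lemma
shows that the exponential distribution is nevertheless extremal on each
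interval $[0,y]$, once the truncated mean is fixed.

\begin{lemma}\label{lemma:NWU}
For $y>0$, let $R(y)=\E[\min(W,y)]/y$. Then
\begin{align}
\Fb(y)&\geq\gamma(R(y)),
\label{eq:NWU-1}\\
\int_0^y(y-t)\Fb(t)\dd t&\leq y^2k(R(y)).
\label{eq:NWU-2}
\end{align}
\end{lemma}

Appendix \ref{appendix:NWU} derives Lemma \ref{lemma:NWU} from
(\ref{eq:NWU}) alone.

The system delay $D$ need not be NWU, so we will move the service time
to the other side and compare $W$ with $Y:=G-H$. Note that $Y$ is
independent of $W$ and that $I=(Y-W)^+$. Because $\E[Y^+]\leq\E[G]=1$,
the non-negative random variable $N:=\min(Y^+,W)=Y^+-I$ satisfies
\begin{equation}
\E[N]\leq1-\delta=\rho .
\label{eq:N}
\end{equation}

\section{Applications to the Mean AoI}\label{sec:applications}

Assumption \ref{assumption:main} is in force throughout this section.
By (\ref{eq:mean-AoI}), each statement about $Q$ becomes one about
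$\E[A]$ when $\rho+(1+v)/2$ is added.

\subsection{The worst case for given moments}\label{ssec:worst}

\begin{theorem}\label{theorem:worst}
For all $\rho\in(0,1)$, $v\geq0$, and $\sigma^2\geq0$,
\begin{itemize}
\item[(i)]
$\displaystyle
\frac{\rho^2}{4\delta}\,v\leq\Qmax-\frac{\sigma^2}{2\delta}
\leq\frac{\rho^2}{2\delta}\,v$, and
\item[(ii)]
$\displaystyle
K(\rho)v-\frac{\rho}{2}\leq\Qmax-\frac{\sigma^2}{2\delta}
\leq K(\rho)v+\frac{\rho}{2}$.
\end{itemize}
\end{theorem}

By (\ref{eq:K-def}) and (\ref{eq:k-def}), $\delta K(\rho)$ is the maximum
of $k(r)-\delta r$ over $0<r\leq\rho$. This function is strictly concave,
vanishes at $r=0$, and is at least $r(\rho-r)$. It therefore has a unique
maximizer, which we denote by $r_\rho\in(0,\rho]$.

\begin{proof}[Proof of the upper bounds in Theorem \ref{theorem:worst}]
The upper bound in (i) follows from (\ref{eq:formula-2}). For (ii), we
use the tangent of $k$ at $r_\rho$. Put
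\[
p=k'(r_\rho),\qquad u=k(r_\rho)-pr_\rho,\qquad \eta=2u+2p-1 .
\]
The optimality of $r_\rho$ implies that
\begin{equation}
\text{either}\quad p=\delta,\qquad
\text{or}\quad p>\delta\ \text{ and }\ r_\rho=\rho .
\label{eq:cases}
\end{equation}
By concavity, $k(x)\leq u+px$ on $[0,1]$. Taking $x=0$ and $x=1$ gives
$u\geq0$ and $\eta\geq0$. We also have $u\leq k(r_\rho)\leq1/2$.

Fix $y>0$. Since $\E[(y-W)^+]=y(1-R(y))$, inequality (\ref{eq:NWU-2})
yields
\begin{align*}
\E\bigl[((y-W)^+)^2\bigr]
&=y^2-2\int_0^y(y-t)\Fb(t)\dd t\\
&\geq y^2\bigl(1-2u-2pR(y)\bigr)
=2py\,\E[(y-W)^+]-\eta y^2 .
\end{align*}
As $I=0$ when $Y\leq0$, conditioning on $Y$ gives
\begin{equation}
\E[I^2]\geq2p\,\E[YI]-\eta\,\E[(Y^+)^2].
\label{eq:I2}
\end{equation}

We evaluate the right-hand side by writing $Y=(G-1)+(1-H)$. Let
$B=\E[(1-H)I]$. Because $I$ is non-increasing in $H$, Chebyshev's
inequality gives $B\geq\delta^2$. From $I=G-M$, we have
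\[
\E[YI]=v-C+B .
\]
From $Y^+=G-\min(G,H)=I+N$, Chebyshev's inequality, and (\ref{eq:N}),
\begin{align*}
\E[(Y^+)^2]
&=\E[(G-1)Y^+]+\E[(1-H)Y^+]\\
&=v-\Cov[G,\min(G,H)]+B+\E[(1-H)N]
\leq v+B+\rho .
\end{align*}
Since $2p-\eta=1-2u\geq0$, substitution into (\ref{eq:I2}) shows that
\[
\E[I^2]\geq(1-2u)(v+\delta^2)-2pC-\eta\rho .
\]
With (\ref{eq:basic}) and (\ref{eq:idle}), this becomes
\[
2\delta Q\leq\sigma^2+2uv+2(p-\delta)C+2u\delta^2+\eta\rho .
\]
By (\ref{eq:cases}) and Lemma \ref{lemma:cov}, we have
$(p-\delta)C\leq(p-\delta)r_\rho v$. Moreover,
$u+(p-\delta)r_\rho=\delta K(\rho)$. Hence
\begin{equation}
2\delta Q\leq\sigma^2+2\delta K(\rho)v+2u\delta^2+\eta\rho .
\label{eq:almost}
\end{equation}

It remains to show that $2u\delta^2+\eta\rho\leq\rho\delta$. Put
$z=2-\rho-2p$. We claim that $2u\leq\rho z$. If $p=\delta$, then $z=\rho$
and (\ref{eq:k-bounds}) gives $2u\leq2\rho r_\rho-r_\rho^2\leq\rho^2$. If
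$r_\rho=\rho$, then (\ref{eq:k-bounds}) gives
$2u\leq2\rho-\rho^2-2p\rho=\rho z$. The claim implies that $z\geq0$ and
that $\eta=2u+\delta-z\leq\delta(1-z)$. Therefore
\[
2u\delta^2+\eta\rho\leq\rho\delta(\delta z+1-z)
=\rho\delta(1-\rho z)\leq\rho\delta .
\qedhere
\]
\end{proof}

For the lower bounds, we first construct queues with constant service
times and then add the service variance.

\begin{lemma}\label{lemma:example}
Let $0<r\leq\rho$ and $v>0$, and put $\ell=\delta/(1-r)\in(0,1]$ and
$b=1+v/\ell^2$. Let $G^*$ equal $b$ with probability $1/b$ and zero
otherwise. The queue with
\[
G=1-\ell+\ell G^*,\qquad H=\rho
\]
has $\E[G]=1$ and $\Var[G]=v$, and it satisfies
\begin{equation}
Q\geq\max\left\{\frac{r(\rho-r)}{\delta}\,v,\
\left(\frac{k(r)}{\delta}-r\right)v-\frac{\rho}{2}\right\}.
\label{eq:example}
\end{equation}
\end{lemma}

\begin{proof}
The moments of $G$ follow from $\E[G^*]=1$ and $\Var[G^*]=b-1$. Put
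$a=1-\ell$, so that $\rho=a+\ell r$. Because $D\geq\rho>a$, we have $M=a$
whenever $G^*=0$. It follows that
$\E[(G-a)(M-a)]=\ell b\,\E[M-a]=\ell^2br$, and hence
$C=\ell^2(b-1)r=rv$. Also $H-G=\ell(r-G^*)$. Thus
\begin{equation}
Q=\ell\,\E[W^*]-rv,
\label{eq:Q-example}
\end{equation}
where $W^*$ is the supremum of the random walk $S_n$ with steps
distributed as $r-G^*$. We will show that
\begin{equation}
\E[W^*]\geq r(b-1),\qquad
\E[W^*]\geq\frac{b-1}{\theta(r)}-\frac r2 .
\label{eq:W-star}
\end{equation}
Since $\ell(b-1)=(1-r)v/\delta$ and $\ell r\leq\rho$, these two
inequalities and (\ref{eq:Q-example}) give (\ref{eq:example}).

The first inequality in (\ref{eq:W-star}) holds because the initial run
of upward steps has mean length $b-1$. For the second, write
$\theta=\theta(r)$ and put $s=\theta/(b-1)$, so that $sb=\theta+s$. Let
$X$ be the minimum of $1$ and an exponential random variable with rate
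$\theta$. Then $\E[X]=r$, and Jensen's inequality gives
\[
\frac{1-e^{-sb}}{sb}=\int_0^1e^{-st}e^{-\theta t}\dd t
=\E\left[\frac{1-e^{-sX}}{s}\right]\leq\frac{1-e^{-sr}}{s}.
\]
This is equivalent to $\E[e^{s(r-G^*)}]\geq1$. The steps have a negative
mean, so $\E[e^{s_0(r-G^*)}]=1$ for some $s_0\in(0,s]$.

Let $\tau=\inf\{n\geq1:S_n>0\}$. On $\{\tau<\infty\}$ we have
$0<S_\tau\leq r$. The martingale $e^{s_0S_{\min(n,\tau)}}$ is bounded and
tends to zero on $\{\tau=\infty\}$, so
$\E[e^{s_0S_\tau};\tau<\infty]=1$. By convexity of the exponential
function,
\[
\Pr(\tau=\infty)=\E[e^{s_0S_\tau}-1;\tau<\infty]
\leq\frac{e^{s_0r}-1}{r}\,\E[S_\tau;\tau<\infty].
\]
The strong Markov property at $\tau$ and the inequality
$1/(e^x-1)\geq1/x-1/2$ ($x>0$) now yield
\[
\E[W^*]=\frac{\E[S_\tau;\tau<\infty]}{\Pr(\tau=\infty)}
\geq\frac{r}{e^{s_0r}-1}\geq\frac1{s_0}-\frac r2
\geq\frac{b-1}{\theta}-\frac r2 .
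\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{theorem:worst}]
Fix a distribution of $G$ with variance $v$. Let $Q_0$ and $M_0$ denote
$Q$ and $M$ in the queue with constant service time $\rho$. We claim that
\begin{equation}
\Qmax\geq Q_0+\frac{\sigma^2}{2\delta}.
\label{eq:add-variance}
\end{equation}
We may assume $\sigma^2>0$. For $0<\epsilon<\rho$, let $H_\epsilon$ equal
$\rho-\epsilon$ with probability $\sigma^2/(\sigma^2+\epsilon^2)$ and
$\rho+\sigma^2/\epsilon$ otherwise. It has mean $\rho$ and variance
$\sigma^2$.

Using one sequence of interarrival times, construct $M_0$ together with
its counterparts $M_\epsilon$ for service times $H_\epsilon$ and
$M_\epsilon^-$ for the constant service time $\rho-\epsilon$. The
supremum of the random walk is monotone in the service times, so
$M_\epsilon\geq M_\epsilon^-$ and $M_0\geq M_\epsilon^-$. By
(\ref{eq:basic}), both differences have mean $\epsilon$, whence
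$\E[|M_\epsilon-M_0|]\leq2\epsilon$. All three variables lie in $[0,G]$
and $\E[G^2]<\infty$, so $M_\epsilon\to M_0$ in mean square as
$\epsilon\to0$. Now (\ref{eq:add-variance}) follows from
(\ref{eq:formula-2}).

If $v=0$, then (\ref{eq:add-variance}) and $Q_0\geq0$ suffice. If $v>0$,
we apply Lemma \ref{lemma:example} with $r=\rho/2$ for (i) and with
$r=r_\rho$ for (ii).
\end{proof}

Letting $v$ or $\sigma^2$ tend to infinity in Theorem
\ref{theorem:worst} (ii), we see exactly how far the coefficients in
(\ref{eq:known-moment}) can be lowered.

\begin{corollary}\label{corollary:coefficients}
Fix $\rho\in(0,1)$ and real numbers $\alpha$ and $\beta$. The difference
$Q-\alpha v-\beta\sigma^2$ is bounded above over all queues with traffic
intensity $\rho$ if and only if $\alpha\geq K(\rho)$ and
$\beta\geq1/(2\delta)$.
\end{corollary}

The next theorem describes the optimal coefficient. It is proved in
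Appendix \ref{appendix:K}.

\begin{theorem}\label{theorem:K}
The equation $e^{2\theta}=(1+\theta)(1+\theta e^{\theta})$ has a unique
positive root $\theta^*\approx1.13$. Let
$\rho^*=(1-e^{-\theta^*})/\theta^*\approx0.60$.
\begin{itemize}
\item[(i)] If $\rho\geq\rho^*$, then $r_\rho=\rho$ and
$K(\rho)=\rho\gamma(\rho)/(1-\gamma(\rho))$, which is the mean waiting
time in the D/M/1 queue.
\item[(ii)] If $\rho<\rho^*$, then $r_\rho<\rho$ and
$K(\rho)>\rho\gamma(\rho)/(1-\gamma(\rho))$.
\item[(iii)] $K(\rho)\sim\rho^2/4$ as $\rho\to0$, and
$K(\rho)\sim1/(2\delta)$ as $\rho\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
In Lemma \ref{lemma:example} with $r=r_\rho$, the shorter interarrival
time is $(\rho-r_\rho)/(1-r_\rho)$. For $\rho\geq\rho^*$ it is zero, and
packets arrive in batches. For $\rho<\rho^*$ it is positive, and packets
arrive in equally spaced bursts that overload the server while they
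last.
\end{remark}

\begin{remark}
The quantity $(\rho^2v+\sigma^2)/(2\delta)$ is the usual heavy-traffic
approximation of $\E[W]$. It is not an upper bound on $\E[W]$: for
$r=\rho<2/3$, the first inequality in (\ref{eq:W-star}) gives
$\E[W]\geq\rho v>\rho^2v/(2\delta)$. Theorem \ref{theorem:worst} (i)
shows that it is always an upper bound on $Q$, and that it is within a
factor of two of $\Qmax$.
\end{remark}

\subsection{The best case for given moments}\label{ssec:best}

The infimum of $\E[W]$ for given $(\rho,v,\sigma^2)$ is known to be
$(\sigma^2-\rho\delta)^+/(2\delta)$ \cite{Ott87,Daley92}. Although
$Q\leq\E[W]$, the following theorem shows that $Q$ has the same infimum
when $\rho\geq1/2$. For every $\rho<1/2$, there are variances for which
the infimum of $Q$ is strictly smaller.

\begin{theorem}\label{theorem:best}
For all $\rho\in(0,1)$, $v\geq0$, and $\sigma^2\geq0$,
\begin{equation}
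\frac{\bigl(\sigma^2-\rho\delta-\rho(1-2\rho)^+v\bigr)^+}{2\delta}
\leq\Qmin\leq\frac{(\sigma^2-\rho\delta)^+}{2\delta}.
\label{eq:best}
\end{equation}
The first inequality is an equality if $\rho\geq1/2$, or
$\sigma^2\leq\rho\delta$, or $\sigma^2\geq\rho\delta+\rho v$.
\end{theorem}

\begin{proof}
From $M^2\leq GM$ we have $\Var[M]\leq C+\rho\delta$, so
(\ref{eq:formula-1}) gives
\begin{equation}
2\delta Q\geq\sigma^2-\rho\delta-(1-2\rho)C .
\label{eq:Q-lower}
\end{equation}
The first inequality in (\ref{eq:best}) follows from Lemma
\ref{lemma:cov} and $Q\geq0$.

Suppose that $\sigma^2\geq\rho\delta+\rho v$, that is,
$\sigma^2+\rho^2\geq b\rho$ with $b=1+v$. Let $G$ equal $b$ with
probability $1/b$ and zero otherwise. For $j=1,2,\ldots$, the
distribution with mass $\rho/(jb)$ at $jb$ and the rest at zero has mean
$\rho$ and second moment $jb\rho$. A mixture of two of these has variance
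$\sigma^2$, and we take it as the distribution of $H$. Then $D$ is a
multiple of $b$, so $M=G\one_{\{D>0\}}$ and $\Pr(D>0)=\rho$. Hence
$M^2=GM$ and $C=\rho v$, and
\begin{equation}
2\delta Q=\sigma^2-\rho\delta-\rho(1-2\rho)v .
\label{eq:lattice}
\end{equation}
For $\rho\leq1/2$, this attains the left-hand side of (\ref{eq:best}).

We next prove the second inequality in (\ref{eq:best}). There is a D/GI/1
queue with $\E[W]=Q=(\sigma^2-\rho\delta)^+/(2\delta)$. If
$\sigma^2\geq\rho\delta$, this is (\ref{eq:lattice}) with $v=0$.
Otherwise, let $H$ have mean $\rho$ and take the two values $0$ and
$(\sigma^2+\rho^2)/\rho<1$, so that $W=0$.

For $v>0$, keep this $H$, and let $G$ equal $1-\epsilon$ with probability
$v/(v+\epsilon^2)$ and $1+v/\epsilon$ otherwise, where
$0<\epsilon\leq\delta/2$. Then $\E[G]=1$, $\Var[G]=v$, and
\[
Q\leq\E[W]\leq\E\Bigl[\sup_{n\geq0}\sum_{i=1}^n(H_i-1+\epsilon)\Bigr],
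\]
where $H_1,H_2,\ldots$ are independent copies of $H$. For
$\epsilon=\delta/2$, the supremum is integrable and almost surely only
finitely many partial sums are positive. By dominated convergence, the
right-hand side tends to the mean waiting time of the D/GI/1 queue as
$\epsilon\to0$.

Finally, the two sides of (\ref{eq:best}) coincide if $\rho\geq1/2$ or
$\sigma^2\leq\rho\delta$.
\end{proof}

\subsection{Bounds in terms of the mean delay}\label{ssec:delay}

We now return to (\ref{eq:known-delay}). By (\ref{eq:mean-AoI}) and
(\ref{eq:basic}),
\begin{equation}
\E[A]=\E[D]+\frac{1+v}{2}-C .
\label{eq:A-by-D}
\end{equation}
The upper bound in (\ref{eq:known-delay}) is attained for every $\rho$
and $v$, by taking $G\geq\rho=H$. The best possible bounds in the other
direction are as follows.

\begin{theorem}\label{theorem:delay}
\begin{itemize}
\item[(i)] We have
\begin{equation}
\E[A]-\E[D]\geq\frac{1+(1-2\rho)v}{2}.
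\label{eq:delay-1}
\end{equation}
For every $\rho$ and every distribution of $G$, the right-hand side is
the infimum of the left-hand side over service time distributions with
mean $\rho$ and finite variance.
\item[(ii)] We have $Q\geq\gamma(\rho)\E[W]-\rho^2$, that is,
\begin{equation}
\E[A]\geq\gamma(\rho)\E[W]+(1-\rho)\E[H]+\frac{1+v}{2}.
\label{eq:delay-2}
\end{equation}
For every $\rho$, there is a sequence of queues along which
$\E[W]\to\infty$ and $Q/\E[W]\to\gamma(\rho)$.
\end{itemize}
\end{theorem}

Appendix \ref{appendix:delay} contains the proof.

\begin{remark}
The gap between the two bounds in (\ref{eq:known-delay}) is
$\E[D]\Pr(G<1)$, which diverges as $\rho\to1$ for any fixed non-constant
$G$. With (\ref{eq:delay-1}) as the lower bound, the gap is $\rho v$.
The lower bound in (\ref{eq:known-delay}) remains the better of the two
when $\E[D]\Pr(G<1)<\rho v$.
\end{remark}

\begin{remark}\label{remark:open-region}
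By (\ref{eq:Q-lower}) and $\E[W]=Q+C$, we have
$2\delta\,\E[W]\geq\sigma^2-\rho\delta$. Theorem \ref{theorem:delay} (ii)
then gives
$\Qmin\geq\gamma(\rho)(\sigma^2-\rho\delta)/(2\delta)-\rho^2$. Together
with (\ref{eq:best}), this shows that for every fixed $\rho$, the infimum
$\Qmin$ is of order $\sigma^2$ as $\sigma^2\to\infty$, uniformly in $v$.
\end{remark}

The mean peak AoI is $\E[A_{\peak}]=\E[D]+1$ \cite{Inoue19}, so Theorem
\ref{theorem:delay} (i) has the following consequence.

\begin{corollary}\label{corollary:peak}
Fix $\rho$ and the distribution of $G$. The inequality
$\E[A]\geq\E[A_{\peak}]$ holds for all service time distributions with
mean $\rho$ and finite variance if and only if $(1-2\rho)v\geq1$. It is
strict if $(1-2\rho)v>1$.
\end{corollary}

In \cite[Remark 23]{Inoue19}, the strict inequality is obtained for
exponential service times when $\rho<(3-\sqrt5)/2$ and
$v\geq1+2\rho/(1-3\rho+\rho^2)$. These conditions imply $(1-2\rho)v>1$.
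Corollary \ref{corollary:peak} thus enlarges the region and removes the
exponential assumption.

\section{Conclusion}\label{sec:conclusion}

We studied the range of the mean AoI in the FCFS GI/GI/1 queue with
given means and variances. An inequality for NWU distributions and a
family of bursty arrival processes locate the supremum to within half a
mean service time, and they give the optimal coefficients of both
variances. We also found the infimum exactly, except in the region
\[
\rho<1/2,\qquad \rho\delta<\sigma^2<\rho\delta+\rho v ,
\]
where we have only (\ref{eq:best}) and Remark \ref{remark:open-region}.
We have not determined the supremum exactly, and we do not know whether
the term $\rho/2$ can be dropped from the upper bound in Theorem
\ref{theorem:worst} (ii).

\appendix

\section{Proof of Lemma \ref{lemma:NWU}}\label{appendix:NWU}

If $\Fb(t)=0$ for some $t>0$, then (\ref{eq:NWU}) gives $\Fb(t/n)=0$ for
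all $n$. In that case $W=0$ and the lemma is trivial. If $\Fb(t)=1$ for
some $t>0$, then $\Fb(nt)=1$ for all $n$, which is impossible. We may
thus assume that $0<\Fb(t)<1$, and hence $0<R(t)<1$, for all $t>0$.

We first prove (\ref{eq:NWU-1}). The function $\Lambda=-\log\Fb$ is
non-decreasing and subadditive. Let $L(t)=\int_0^t\Lambda(s)\dd s$.
Integrating $\Lambda(t)\leq\Lambda(s)+\Lambda(t-s)$ over $s\in(0,t)$
gives $t\Lambda(t)\leq2L(t)$, so $L(t)/t^2$ is non-increasing. (This
averaging property is classical; see \cite{Bruckner62}.) With
$c=\Lambda(y)/y$, we obtain $L(t)\geq t^2L(y)/y^2\geq ct^2/2$ for
$t\leq y$. In other words,
\begin{equation}
\int_0^t(\Lambda(s)-cs)\dd s\geq0,\qquad 0\leq t\leq y .
\label{eq:partial}
\end{equation}
By convexity of the exponential function,
\[
\int_0^y\bigl(e^{-cs}-\Fb(s)\bigr)\dd s
\geq\int_0^y\Fb(s)(\Lambda(s)-cs)\dd s
=\E\left[\int_0^{\min(W,y)}(\Lambda(s)-cs)\dd s\right],
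\]
and the last expression is non-negative by (\ref{eq:partial}). Thus
$R(y)\leq\int_0^1e^{-\Lambda(y)t}\dd t$. This means that
$\theta(R(y))\geq\Lambda(y)$, which is (\ref{eq:NWU-1}).

We next prove (\ref{eq:NWU-2}). Put $\lambda(t)=\theta(R(t))/t$, so that
\begin{equation}
\int_0^t\Fb(s)\dd s=\int_0^te^{-\lambda(t)s}\dd s,\qquad t>0 .
\label{eq:implied-rate}
\end{equation}
The function $\lambda$ is locally Lipschitz on $(0,\infty)$, because $R$
is locally Lipschitz and $\theta$ is smooth on $(0,1)$. Differentiating
(\ref{eq:implied-rate}), we have for almost every $t$,
\[
\Fb(t)=\gamma(R(t))-\lambda'(t)\int_0^tse^{-\lambda(t)s}\dd s .
\]
By (\ref{eq:NWU-1}), $\lambda'(t)\leq0$, so $\lambda$ is non-increasing.
It follows from (\ref{eq:implied-rate}) that
$\int_0^t\Fb(s)\dd s\leq\int_0^te^{-\lambda(y)s}\dd s$ for $t\leq y$.
Integrating over $t\in(0,y)$ yields
\[
\int_0^y(y-s)\Fb(s)\dd s\leq\int_0^y(y-s)e^{-\lambda(y)s}\dd s
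=y^2k(R(y)).
\]

\section{Proof of Theorem \ref{theorem:K}}\label{appendix:K}

By strict concavity, $r_\rho<\rho$ if and only if $k'(\rho)<1-\rho$. By
(\ref{eq:k-prime}), this is equivalent to $J_2>J_0J_1$ at
$\theta=\theta(\rho)$. We have
\[
J_0=\frac{1-e^{-\theta}}{\theta},\quad
J_1=\frac{1-(1+\theta)e^{-\theta}}{\theta^2},\quad
J_2=\frac{2-(2+2\theta+\theta^2)e^{-\theta}}{\theta^3},
\]
and therefore
\[
e^{2\theta}(J_2-J_0J_1)
=\frac{e^{2\theta}-(1+\theta)(1+\theta e^{\theta})}{\theta^3}
=\sum_{n=3}^{\infty}\frac{2^n-n^2}{n!}\,\theta^{n-3}.
\]
The coefficient for $n=3$ is $-1/6$, that for $n=4$ is zero, and all
others are positive. The series thus increases strictly from $-1/6$ to
infinity and has a unique positive zero $\theta^*$. Since $\theta(\rho)$
is decreasing, $r_\rho<\rho$ if and only if $\rho<\rho^*$. The expression
maximized in (\ref{eq:K-def}) equals
$\rho\gamma(\rho)/(1-\gamma(\rho))$ at $r=\rho$, and its maximizer is
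unique. This proves (i) and (ii).

For (iii), we write
$k(r)-\delta r=r(\rho-r)+r(1-r)\gamma(r)/(1-\gamma(r))$ and obtain
\[
\frac{\rho^2}{4}\leq\delta K(\rho)
\leq\frac{\rho^2}{4}+\frac{\rho\gamma(\rho)}{1-\gamma(\rho)} .
\]
As $\rho\to0$, we have $\gamma(\rho)=e^{-(1-\gamma(\rho))/\rho}=o(\rho)$,
so $K(\rho)\sim\rho^2/4$. As $\rho\to1$, part (i) gives
$\delta K(\rho)=k(\rho)-\delta\rho\to1/2$.

\section{Proof of Theorem \ref{theorem:delay}}\label{appendix:delay}

\subsection{Proof of (i)}

Inequality (\ref{eq:delay-1}) follows from (\ref{eq:A-by-D}) and Lemma
\ref{lemma:cov}. To see that it is best possible, let $H$ equal $h>1$
with probability $\rho/h$ and zero otherwise. We show that $C\to\rho v$
as $h\to\infty$. We have $\rho v-C=\E[\psi(D)]$, where
\[
\psi(d)=v\,\E[\min(G,d)]-\Cov[G,\min(G,d)].
\]
By (\ref{eq:cov-d}), $0\leq\psi(d)\leq v\,\E[\min(G,d)]$. By dominated
convergence, $\psi(d)\to0$ as $d\to\infty$. Fix $x>0$. Because $D-M$ is
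distributed as $W$,
\begin{align*}
\E[M;D\leq x]&\leq\E[\min(D,x)-\min(D-M,x)]\\
&=\E[\min(W+H,x)-\min(W,x)]\leq\frac{x\rho}{h}.
\end{align*}
Hence $\E[\psi(D)]\leq vx\rho/h+\sup_{d>x}\psi(d)$. We let $h\to\infty$
and then $x\to\infty$.

\subsection{Proof of (ii)}

Since $M-H=\min(Y,W)\leq N$, and $N=0$ when $Y\leq0$,
\[
C=\E[G(M-H)]\leq\E[GN]=\E[Y^+N]+\E[HN].
\]
As $N$ is non-increasing in $H$, Chebyshev's inequality and (\ref{eq:N})
give $\E[HN]\leq\rho^2$. For $y>0$, it follows from (\ref{eq:NWU}) and
(\ref{eq:NWU-1}) that
\[
\E[W]-\E[\min(W,y)]=\int_0^\infty\Fb(y+t)\dd t
\geq\gamma(R(y))\,\E[W].
\]
Put $g(x)=1-\gamma(1-x)$, which is concave on $[0,1]$ with $g(0)=0$.
Conditioning on $Y$, we obtain
\[
\E[Y^+N]\leq\E[W]\,\E\bigl[Yg(1-R(Y));Y>0\bigr].
\]
Consider the image of the measure $y\Pr(Y\in\dd y)$ on $(0,\infty)$ under
the map $y\mapsto1-R(y)$. Its total mass is $\E[Y^+]\leq1$, and its first
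moment is $\E[I]=\delta$. We add an atom at zero to make it a probability
measure. Jensen's inequality then bounds the last expectation by
$g(\delta)=1-\gamma(\rho)$. Therefore
$C\leq(1-\gamma(\rho))\E[W]+\rho^2$, which gives (\ref{eq:delay-2}).

Finally, let $G$ equal $b>1$ with probability $1/b$ and zero otherwise,
and let $H$ be exponential with mean $\rho$. In the GI/M/1 queue, $D$ is
exponentially distributed \cite[Section X.5]{Asmussen03}. The relation
$\rho=\E[M]=\E[\min(D,b)]/b$ shows that its rate is $\theta(\rho)/b$.
Consequently,
\[
Q=\E[G(D-G)^+]=\E[(D-b)^+]=\gamma(\rho)\E[D]
=\gamma(\rho)(\E[W]+\rho),
\]
and $\E[W]=b/\theta(\rho)-\rho\to\infty$ as $b\to\infty$.

\end{document}
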